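\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.75in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbf{Z}}
\def\one{\mathbf{1}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of a Fixed Clustering in One-Sided Bipartite Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a one-sided bipartite experiment, the units that are treated and measured
influence each other through shared neighbors on the other side of a known graph.
The usual remedy is to compute one partition of the $N$ units and randomize its
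clusters. We determine how much this can cost in the linear model of Brennan,
Mirrokni and Pouget-Abadie, with bounded unit-specific coefficients. Every design
is given its best estimator and is judged by its worst-case mean squared error for
the total treatment effect.
We first construct weighted graphs on which their bias-minimizing clusters admit no
consistent estimator, for any number of clusters, although another balanced
clustering has error $O(N^{-1/2})$.
We then construct weighted graphs on which no partition admits a consistent
estimator under independent or complete randomization of its clusters, although a
randomly drawn partition has error $O(N^{-1/3}\log N)$.
Both exponents are sharp: on every graph, and for every even $K$ dividing $N$, some
balanced $K$-cluster design is within a factor $N/K+\sqrt K$ of the best of all
designs, up to logarithms.
\end{abstract}

\section{Introduction}

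When buyers compete for the same sellers, treating one buyer changes the outcomes
of others. Brennan, Mirrokni and Pouget-Abadie~\cite{BMP} model this interference
with a weighted bipartite graph between \emph{experimental units} (buyers) and
\emph{interference units} (sellers). They propose to randomize $K$ equally sized
clusters of experimental units, chosen to minimize a two-hop cut objective
$\cH(\cC)$. They prove that among such clusterings this choice minimizes the
worst-case bias of the difference in means, and they leave the choice of $K$ open.

That guarantee fixes the estimator and compares one clustering with another. An
experimenter may hope to do better by correcting the bias, by tuning $K$, or by
changing the objective. In this work we find the limits of these improvements. We
keep the linear outcome model of~\cite{BMP}, with bounded coefficients. Our
benchmark is the minimax mean squared error $R^*$ on the given graph, taken over all
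designs and all estimators. The \emph{price} of a family of designs is the largest
ratio, over weighted graphs with $N$ experimental units, between the best error
within the family and $R^*$. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\caption{Prices in the bounded linear model, for $N=2\cdot64^j$ and $K\ge2$ dividing
$N$. Each family may use any estimator. Upper and lower bounds match up to powers of
$\log N$.}\label{tab}
\medskip
\begin{tabular}{lc}
\toprule
Family of designs & Price\\
\midrule
Minimizers of $\cH$, with the best $K$ for the graph & $N^{1/2}$\\
All balanced clusterings, with the best $K$ for the graph & $N^{1/3}$\\
All balanced clusterings, with a prescribed $K$ & $N/K+\sqrt K$\\
\bottomrule
\end{tabular}
\end{table}

Taking $K=N$ in the last row shows that minimizing $\cH$ has the same price as
unit-level randomization. Better partitions lower the exponent from $1/2$ to $1/3$,
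and about $N^{2/3}$ clusters achieve this on every graph. No clustering objective
lowers it further, even if clusters may have unequal sizes. In the examples behind
the first two rows, the error of the restricted family does not tend to zero, while
$R^*$ decays polynomially.

\subsection{Related work}

Graph cluster randomization was developed in~\cite{UKBK,EKU}. For bipartite graphs
with linear outcomes, Pouget-Abadie et al.~\cite{PA} and Harshaw et al.~\cite{HSEMP}
choose a clustering that makes exposures vary, and estimate slopes from that
variation. Eichhorn et al.~\cite{EKUY} bound the error of a pseudoinverse estimator
under cluster designs and use the bound to select a clustering. Our estimators are
of the same linear kind. Viviano et al.~\cite{Viviano} optimize a partition for the
worst-case bias and variance of the difference in means. They also express the
minimax estimator for a given partition as a convex program of exponential size.
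For spatially decaying interference, suitable cluster designs are rate-optimal
within the classes studied by Leung~\cite{Leung} and by Faridani and
Niehaus~\cite{FN}.

Two earlier works point to the weakness of a single partition. Ugander and
Yin~\cite{UY} introduced randomly drawn clusterings and showed that they can greatly
reduce the variance of the Horvitz--Thompson estimator. Thiyageswaran et
al.~\cite{TKB} observe that baselines aligned with the clusters inflate the error,
and optimize the covariance of the design for a fixed estimator. Both ideas appear
in Theorem~\ref{thm:all}. What is new there is a lower bound that holds for every
partition and every estimator, in a model as restrictive as the linear one.

Kandiros, Harshaw and S\"avje~\cite{KHS} and Karwa and Airoldi~\cite{KA} study the
minimax risk over all designs and estimators in network experiments, without a
linear outcome model. We use the same notion of risk and, like~\cite{KHS}, Le Cam's
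method with priors adapted to the design. To our knowledge, no earlier work
determines the worst-case ratio of the best cluster design to this benchmark in the
linear model. Our upper bound borrows signed hashing~\cite{CCF} and row
sampling~\cite{RV} from randomized linear algebra. Building clusters around sampled
units is in the spirit of ego-clusters~\cite{SJ}.

\section{Models and estimators}

We write $\ell=\log(16N)$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide
absolute constants, and $c_0>0$ is an absolute constant. We use $\|\cdot\|$ for the
Euclidean and operator norms. For a matrix $P$, the row $i$ is $P_i$, and
$P_i(X)=\sum_{j\in X}P_{ij}$.

\subsection{The potential outcome and exposure models}

The model is that of~\cite{BMP}. Experimental unit $i\in[N]$ is joined to
interference unit $p$ with known weight $w_{ip}\ge0$, and no unit is isolated. An
assignment $\Z\in\{-1,1\}^N$ produces doses, exposures and outcomes
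\[
d_p=\frac{\sum_j w_{jp}Z_j}{\sum_j w_{jp}},\qquad
e_i=\frac{\sum_p w_{ip}d_p}{\sum_p w_{ip}},\qquad
Y_i=\alpha_i+\beta_iZ_i+\gamma_ie_i .
\]
Thus $\mathbf e=C\Z$ for a known nonnegative matrix $C$ whose rows sum to one. The
coefficients are fixed and unknown, and we assume that they lie in $[-1,1]$. The
estimand is the total treatment effect $\tau=\frac2N\sum_i(\beta_i+\gamma_i)$.

\subsection{Designs and their risk}

A design $\cD$ is a distribution of $\Z$. Its risk, and the minimax risk of the
graph, are
\[
R(\cD)=\inf_{\widehat\tau}\ \sup_{\alpha,\beta,\gamma\in[-1,1]^N}
\E_{\Z\sim\cD}\big(\widehat\tau(\Z,\mathbf Y)-\tau\big)^2,
\qquad R^*=\inf_{\cD}R(\cD),
\]
where $\widehat\tau$ ranges over all measurable functions. An estimator may also use
any auxiliary randomness from which $\Z$ was generated. Averaging over that
randomness given $\Z$ does not increase the error, by Jensen's inequality.

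\begin{definition}[Cluster designs]\label{def}
A \emph{fixed-partition design} consists of a deterministic partition
$\cC=\{\cC_1,\dots,\cC_K\}$ of $[N]$ and random signs $\xi\in\{-1,1\}^K$ with
$\mathrm{Cov}(\xi)\preceq2\,\mathrm{Id}$. It sets $Z_i=\xi_{c(i)}$, where $c(i)$ is
the index of the cluster containing $i$. It is a \emph{balanced $K$-cluster design}
if all clusters have size $s=N/K$ and a uniformly random set of $K_T$ clusters is
treated, for some $0<K_T<K$.
\end{definition}

The covariance condition holds for independent coins with arbitrary biases and for
complete randomization with any $K_T$. Balanced $K$-cluster designs are the class
considered in~\cite{BMP}, where the partition minimizes
\[
\cH(\cC)=\sum_i\ \sum_{j:\,c(j)\ne c(i)}C_{ij}.
\]
For $K\ge2$ dividing $N$, let $R_K$ be the least risk of a balanced $K$-cluster
design. Let $R_K^{\cH}$ be the least risk of such a design whose partition minimizes
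$\cH$ among balanced $K$-partitions. Both minima include the choice of $K_T$.

\subsection{Estimators}

Our lower bounds cover all estimators, but a simple family suffices for the upper
bounds. Fix a balanced design with $K_T=K/2$. Let $V_{ik}=\one\{c(i)=k\}$ and
$F=CV$, so that $\Z=V\xi$ and $\mathbf e=F\xi$. For $U\in\R^{N\times K}$, define
\[
\widehat\tau_U=\frac2N\sum_i\langle U_i,\xi\rangle Y_i,\qquad
\tau_U=\frac2N\sum_i\big(\beta_i\langle U_i,V_i\rangle
+\gamma_i\langle U_i,F_i\rangle\big),\qquad
\dn U=\max_{x\in[-1,1]^N}\|U^Tx\| .
\]
The choice $U=V$ gives the difference in means. Lemma~\ref{lem:est} shows that
$\widehat\tau_U$ estimates $\tau_U$ with root mean squared error $O(\dn U/N)$. We
therefore look for a matrix $U$ of small norm with $\langle U_i,V_i\rangle\approx1$
and $\langle U_i,F_i\rangle\approx1$. This is possible when clusters other than a
unit's own move its exposure, and move different exposures in different ways.

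\section{Experimental design}

We give two counterexamples and then show that they are the worst possible. The
examples are analyzed in Appendix~\ref{app:ex}, and the upper bound is proved in
Appendix~\ref{app:up}.

\subsection{Minimizing $\cH(\cC)$ can rule out consistent estimation}

\begin{theorem}\label{thm:H}
Let $m\ge4$ be a power of two and let $N=2m^2$. There is a weighted bipartite graph
on which $R_K^{\cH}\ge c_0$ for every $K\ge2$ dividing $N$, while
$R_{8m}\lesssim N^{-1/2}$.
\end{theorem}

In this graph, half of the buyers form a grid and are exposed mainly to their rows.
The other half are exposed to the columns. The objective $\cH$ aligns the clusters
with the rows, so the column doses are nearly constant and their effect cannot be
told apart from the baselines. A partition that serves both rows and columns has a
larger cut, but the resulting bias can be corrected. There is no conflict
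with~\cite[Lemma 3.2]{BMP}, which concerns the bias of the uncorrected estimator.

\subsection{Every partition can fail on the same graph}

It is natural to ask whether some other objective would always succeed. The next
theorem shows that none does.

\begin{theorem}\label{thm:all}
For every sufficiently large $N$ of the form $2\cdot8^j$, there is a weighted
bipartite graph with the following properties.
\begin{enumerate}
\item[(a)] Every fixed-partition design $\cD$, with any number and sizes of
clusters, has $R(\cD)\ge c_0$.
\item[(b)] Some mixture of balanced cluster designs has risk $O(N^{-1/3}\log N)$.
\end{enumerate}
\end{theorem}

Here large buyers spread their purchases over many random sellers, and each small
buyer uses a single seller. Clusters with few large buyers hardly move the doses.
Clusters with many large buyers do move them, but only along a limited set of
directions. The partition determines these directions, and baselines that vary along
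them hide the effect. No single baseline vector can do this for most partitions in
the mixture.

\subsection{A matching upper bound and the number of clusters}

\begin{theorem}\label{thm:up}
For every weighted bipartite graph and every even $K$ dividing $N$, there are a
balanced $K$-cluster design with $K_T=K/2$ and a matrix $U$ such that
\[
R_K\ \le\ \sup_{\alpha,\beta,\gamma\in[-1,1]^N}\E(\widehat\tau_U-\tau)^2
\ \lesssim\ \ell^{22}\Big(\frac NK+\sqrt K\Big)R^* .
\]
\end{theorem}

The proof splits blocks of the exposure matrix by their singular values. The part
with small singular values is handled by clusters formed at random, which costs the
factor $N/K$. The remaining part has low rank. It is handled by clusters built
around a random sample of units, because the rows of these units represent the other
rows. This costs the factor $\sqrt K$. Neither term can be removed.

\begin{lemma}\label{lem:K}
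Let $2\le K\le N$ be powers of two. There is a bipartite graph on which
$R_K\gtrsim(N/K+\sqrt K)R^*$.
\end{lemma}

\begin{corollary}
Let $N=2\cdot64^j$ be sufficiently large. With suprema over all weighted bipartite
graphs that have $N$ experimental units,
\[
N^{1/2}\lesssim\sup\ \min_K\frac{R_K^{\cH}}{R^*}\lesssim\ell^{22}N^{1/2},
\qquad
\frac{N^{1/3}}{\ell}\lesssim\sup\ \min_K\frac{R_K}{R^*}\lesssim\ell^{22}N^{1/3}.
\]
The second pair of bounds also holds with the infimum over all fixed-partition
designs in place of $\min_KR_K$.
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:H} and~\ref{thm:all}. For the upper bounds,
apply Theorem~\ref{thm:up} with $K=N$, where the partition is unique and so
minimizes $\cH$, and with the power of two $K\in[N^{2/3},2N^{2/3})$.
\end{proof}

This answers the question of how many clusters to use, if the criterion is the
worst-case ratio to $R^*$. Up to logarithms, $K=N^{2/3}$ is the only optimal choice
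that ignores the graph, and choosing $K$ after seeing the graph does not improve the
worst case.

\section{Robustness}

\textbf{Other graphs and coefficient bounds.}
The proof of Theorem~\ref{thm:up} uses only that $C$ is nonnegative with unit row
sums. It therefore also covers ordinary networks in which the exposure is a weighted
average of the neighbors' assignments. If the coefficients lie in symmetric
intervals with half-widths between $B_0$ and $B_1$, then by scaling and inclusion
every risk is multiplied by a factor in $[B_0^2,B_1^2]$. The exponents are unchanged
as long as $B_1/B_0$ is bounded.

\textbf{Lipschitz potential outcomes.}
Enlarging the model can only increase risk. The lower bounds $c_0$ in
Theorems~\ref{thm:H} and~\ref{thm:all} thus hold for the $1$-Lipschitz outcomes
of~\cite{BMP}. Our upper bounds use linearity, and we do not claim the prices in
Table~\ref{tab} for that larger class.

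\textbf{Scope.}
The lower bounds rely on unknown baselines, and do not cover experiments in which
each unit's outcome under global control is known in advance. Theorem~\ref{thm:up}
is an existence result meant to identify exponents. We have not optimized its
constant or its power of $\ell$, and it is not numerically informative at practical
sample sizes.

\appendix

\section{Useful lemmas}

We first control the estimators $\widehat\tau_U$ and then set up the lower bounds.
Three properties of the norm $\dn\cdot$ follow from its definition. Multiplying rows
by numbers in $[-1,1]$ does not increase it. If $U$ has at most $n$ nonzero rows,
then $\dn U\le\sqrt n\,\|U\|$. Finally,
\begin{equation}\label{eq:cols}
\max_k\sum_i|U_{ik}|\ \le\ \dn U\ \le\ \sqrt K\max_k\sum_i|U_{ik}| .
\end{equation}

\begin{lemma}[Error of linear estimators]\label{lem:est}
Under a balanced design with $K\ge4$ and $K_T=K/2$, we have
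$\E(\widehat\tau_U-\tau_U)^2\lesssim\dn U^2/N^2$.
\end{lemma}

\begin{proof}
Let $Q=U^T(\mathrm{diag}(\beta)V+\mathrm{diag}(\gamma)F)$. Then
$\tau_U=\frac2N\mathrm{Tr}\,Q$ and
\[
\tfrac N2(\widehat\tau_U-\tau_U)
=\langle U^T\alpha,\xi\rangle+\sum_{k\ne l}Q_{kl}\xi_k\xi_l .
\]
The first term has second moment at most $2\dn U^2$. We have
$\|Q\sigma\|\le2\dn U$ for every sign vector $\sigma$, and averaging the square over
$\sigma$ gives $\|Q\|_F\le2\dn U$. For $k\ne l$ and $k'\ne l'$, the expectation of
$\xi_k\xi_l\xi_{k'}\xi_{l'}$ is $1$, $-1/(K-1)$ or $3/((K-1)(K-3))$ when the two
pairs share two, one or no indices. Each ordered pair has at most $2$, $4K$ and
$K^2$ partners of these kinds. By $2|xy|\le x^2+y^2$, the second term has second
moment $O(\|Q\|_F^2)$.
\end{proof}

\begin{lemma}[Le Cam's method]\label{lem:lecam}
Let $\Pi_0,\Pi_1$ be priors on $(\alpha,\beta,\gamma)$, independent of $\Z\sim\cD$,
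that each give probability at least $7/8$ to $[-1,1]^{3N}$. Suppose that $\tau=0$
under $\Pi_0$, that $\tau=\delta>0$ under $\Pi_1$, and that the two laws of
$(\Z,\mathbf Y)$ are within total variation $1/2$. Then $R(\cD)\ge\delta^2/32$.
\end{lemma}

\begin{proof}
Let $\widehat\tau$ have worst-case error $r$. Each error probability of the test
$\one\{\widehat\tau\ge\delta/2\}$ is at most $1/8+4r/\delta^2$, and their sum is at
least $1/2$.
\end{proof}

Below, $\psi$ is a standard Gaussian vector, and $\zeta$ is an independent vector of
independent coordinates with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. For
every fixed vector $x$,
\begin{equation}\label{eq:shift}
\mathrm{TV}(\psi,\psi+x)\le\|x\|/2,\qquad \mathrm{TV}(\zeta,\zeta+x)\le4\|x\| .
\end{equation}
The first bound is Pinsker's inequality. For the second, let $\varphi$ be the square
root of the density of $\zeta$. It is Lipschitz, and its partial derivatives are
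orthogonal in $L^2$ with norm $\pi$. The total variation is at most
$\|\varphi-\varphi(\cdot-x)\|_{L^2}\le\|\langle x,\nabla\varphi\rangle\|_{L^2}
=\pi\|x\|$. We always apply \eqref{eq:shift} conditionally on $\Z$. Coefficients
that a prior does not mention are zero.

\begin{lemma}\label{lem:basic}
On every graph, $R_K\gtrsim1/K$ and $R^*\gtrsim1/N$.
\end{lemma}

\begin{proof}
Take any design that is constant on each of $K$ given clusters. Let
$\alpha_i=\zeta_{c(i)}$ under both priors, and $\beta_i=1/(8\sqrt K)$ under $\Pi_1$.
The outcomes differ by a shift of $\zeta$ of norm $1/8$, so Lemma~\ref{lem:lecam}
applies with $\delta=1/(4\sqrt K)$. Singleton clusters give the bound on $R^*$.
\end{proof}

The next lemma describes the kinds of dose variation that baselines can imitate.

\begin{lemma}[Hidden doses]\label{lem:hide}
Let $\mathcal P$ be a set of at most $N$ interference units, and let
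$\kappa\in[\frac12,1]$. Suppose that at least $N/4$ experimental units satisfy
$e_i=(1-\kappa)Z_i+\kappa d_{p(i)}$ for some $p(i)\in\mathcal P$. Suppose also that
under $\cD$,
\[
(d_p)_{p\in\mathcal P}=z\one+y+\sum_kx_kv_k ,
\]
where the vectors $v_k$ are deterministic, $z,y,x$ are functions of $\Z$, and
\[
|z|\le1,\qquad \|y\|_\infty\le3,\qquad \E\|y-\E y\|^2\le24,\qquad \|x\|\le1,\qquad
\max_{p\in\mathcal P}\sum_kv_k(p)^2\le10/\ell .
\]
Then $R(\cD)\ge c_0$.
\end{lemma}

\begin{proof}
Let $\theta=1/200$ and $u_p=\frac12(\zeta_0+\zeta_p)+4\theta\sum_k\psi_kv_k(p)$. For
the units in the statement, $\Pi_0$ sets $\alpha_i=u_{p(i)}$, and $\Pi_1$ sets
\[
\alpha_i=u_{p(i)}-\theta\,\E y_{p(i)},\qquad
\beta_i=-(1-\kappa)\theta/\kappa,\qquad \gamma_i=\theta/\kappa .
\]
The Gaussian part of $u_p$ has variance at most $1/(250\ell)$. With probability at
least $7/8$, all these parts are at most $1/4$ in absolute value, and then all
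coefficients lie in $[-1,1]$. Under $\Pi_1$, the effect $\tau$ is a constant that is
at least $\theta/2$, and $Y_i=u_{p(i)}+\theta(d_{p(i)}-\E y_{p(i)})$. These are the
outcomes of $\Pi_0$ after shifting $\zeta$ by $2\theta(z,y-\E y)$ and $\psi$ by
$x/4$. By \eqref{eq:shift} and Jensen's inequality, the total variation is at most
$8\theta\sqrt{25}+1/8<1/2$. Lemma~\ref{lem:lecam} gives the claim with
$c_0=\theta^2/128$.
\end{proof}

\section{Counterexamples for cluster designs}\label{app:ex}

We call experimental units buyers, and we call an interference unit \emph{private}
if it has a single neighbor. We write $\one_k\in\R^K$ for the $k$th basis vector.

\subsection{Proof of Theorem~\ref{thm:H} (minimizers of $\cH$)}

Place $m^2$ \emph{large} buyers on an $m\times m$ grid, with one seller for each row
and one for each column. A large buyer has weight $1/\eta$ to its row seller and
weight $1$ to its column seller. Each column also has $m$ \emph{small} buyers. A
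small buyer has weight $\eta$ to its column seller and weight $\eta$ to a private
unit. The parameter $\eta\in(0,1/m]$ is chosen below.

\textbf{The minimizers.}
Fix a balanced partition. For a large buyer $j$, let $a_j$ count the large buyers of
its row in its cluster, including $j$. Let $b_j$ count the small buyers of its
column in its cluster. As $\eta\to0$, the row of $C$ for a large buyer becomes
uniform on its grid row. The row for a small buyer puts $1/2$ on itself and $1/(2m)$
on each large buyer of its column. Hence
\[
N-\cH(\cC)\ \longrightarrow\ \frac{m^2}2+\frac{\Sigma}m,\qquad
\Sigma=\sum_{j\text{ large}}\Big(a_j+\frac{b_j}2\Big).
\]
There are finitely many partitions, so we can fix $\eta$ so small that, for every
$K$, every minimizer of $\cH$ maximizes $\Sigma$. The cluster size $s$ is a power of
two, which leaves two cases.

Suppose $s\le m$. Since $a_j+b_j\le s$, we have $\Sigma\le m^2s$, with equality
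exactly when $a_j=s$ for all $j$. Cutting the rows into pieces attains equality. So
in any maximizer, the large buyers of a column lie in $m$ different clusters.

Suppose $s\ge2m$. Let $\bar b_j$ be the average, over the $m$ large buyers $j'$ in
the row of $j$, of the number of small buyers of the column of $j$ that lie in the
cluster of $j'$. Then $\bar b_j\ge a_jb_j/m\ge b_j-(m-a_j)$, because $b_j\le m$. If
cluster $k$ has $n_k$ large buyers, then
$\sum_j\bar b_j=\frac1m\sum_kn_k(s-n_k)$. Therefore
\[
\Sigma\ \le\ m^3-\frac12\sum_j(m-a_j)+\frac1{2m}\sum_kn_k(s-n_k)
\ \le\ m^3+\frac{Ks^2}{8m}.
\]
Equality holds throughout exactly when no row is split and $n_k=s/2$ for all $k$.
This is feasible because $m$ divides $s/2$. So in any maximizer, every cluster
contains the same number of whole rows.

\textbf{Their risk.}
Let $\bar Z_p$ be the average assignment of the large buyers in column $p$. Its
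variance is at most $2/m$ in the first case. In the second case it equals the
constant $2K_T/K-1$. The dose of the column seller satisfies
$|d_p-\bar Z_p|\le2\eta$, so the vector $y$ of column doses has
$\E\|y-\E y\|^2\le4+8\eta^2m\le24$. The $N/2$ small buyers have $e_i=(Z_i+d_p)/2$.
Lemma~\ref{lem:hide}, with $z=0$ and no vectors $v_k$, gives $R_K^{\cH}\ge c_0$.

\textbf{A better partition.}
Color the grid like a chessboard. Split the black buyers of each row into two
clusters of size $m/4$, and do the same for the white buyers of each column. Group
the small buyers arbitrarily into clusters of this size, so that $K=8m$. For a large
buyer $i$, let $k(i)\ne c(i)$ be a black cluster of its row. For a small buyer, let
$k(i)$ be a white cluster of its column. Then
$F_{i,k(i)}\ge1/(8(1+\eta))\ge1/10$, and each cluster equals $k(i)$ for at most $m$
buyers. Set
\[
U_i=V_i+\frac{1-F_{i,c(i)}}{F_{i,k(i)}}\,\one_{k(i)} .
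\]
Then $\tau_U=\tau$, and $\dn U\le11m\sqrt K$ by \eqref{eq:cols}. By
Lemma~\ref{lem:est}, the error is $O(1/m)$. \qed

\subsection{Proof of Theorem~\ref{thm:all} (all partitions)}

Let $t$ be the power of two in $[\ell,2\ell)$. Put $q=(N/2)^{1/3}/t$ and $a=qt^3$,
so that $q$ is a power of two and $N/2=aq^2$. There are $aq$ sellers, in $a$
categories of $q$ sellers each, and there are $aq^2$ \emph{large} buyers.
Independently for each category, split the large buyers uniformly at random into $q$
groups of size $aq$, and join each group to its own seller of that category with
weight $1$. Each large buyer also has weight $aq$ to a private unit, so its diagonal
entry of $C$ is at least $1-1/q$. Finally, each seller has $q$ \emph{small} buyers,
joined to it with weight $1$ and to nothing else. Every seller has degree $b=aq+q$.

We fix a realization in which
\begin{enumerate}
\item[(i)] any two large buyers share at most $t^3+4t^2$ sellers, and
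\item[(ii)] any two sellers share at most $2a$ large buyers.
\end{enumerate}
One exists by a union bound. The count in (i) is binomial with mean at most
$a/q=t^3$, so by Bernstein's inequality a given pair fails with probability at most
$e^{-3t}\le N^{-3}$. The count in (ii) is zero or hypergeometric with mean $a$, so a
given pair fails with probability at most $e^{-a/3}$~\cite{Hoeff}.

\textbf{Part (a).}
For a large buyer $j$, let $h_j\in\R^{aq}$ be the indicator of its sellers minus
$\one/q$. Then $\|h_j\|^2\le a$, and (i) gives $\langle h_j,h_{j'}\rangle\le4t^2$
for $j\ne j'$. Take any fixed-partition design. Let $n_k$ be the number of large
buyers in cluster $k$, and let $f_k$ be the sum of their vectors $h_j/b$. Then
\[
\|f_k\|^2\le\frac{an_k+4t^2n_k^2}{(aq)^2}.
\]
Call cluster $k$ \emph{light} if $t^2n_k\le a$, and \emph{heavy} otherwise. The
vector of seller doses is
\[
z\one+\underbrace{y'+\sum_{k\text{ light}}\xi_kf_k}_{y}
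+\sum_{k\text{ heavy}}\xi_kf_k,\qquad z=\frac1{bq}\sum_{j\text{ large}}Z_j,
\]
where $y'$ is the contribution of the small buyers. We have $|z|\le1$ and
$\|y'\|_\infty\le1/a$, so $\|y'\|^2\le q/a\le1$. Since $\sum_j|h_j(p)|\le2aq$, we
have $\|y\|_\infty\le3$. The light clusters satisfy
$\sum\|f_k\|^2\le5a\sum n_k/(aq)^2\le5$. The covariance condition of
Definition~\ref{def} then gives $\E\|y-\E y\|^2\le2\cdot1+2\cdot10\le24$.

For the heavy clusters, put $x_k=\xi_k\sqrt{2n_k/N}$ and $v_k=\sqrt{N/(2n_k)}\,f_k$.
Then $\|x\|\le1$ and
\[
\sum_{k\text{ heavy}}\|v_k\|^2\le\frac{5t^2(N/2)^2}{(aq)^2}=5t^2q^2=\frac{5aq}t .
\]
By Markov's inequality, at least half of the sellers have
$\sum_kv_k(p)^2\le10/t\le10/\ell$. These sellers have at least $N/4$ small buyers in
total, each with $e_i=d_p$. Lemma~\ref{lem:hide} with $\kappa=1$ proves (a).

\textbf{Part (b).}
Draw a uniformly random set $\mathcal T$ of $q/4$ sellers. By (ii), each
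$p\in\mathcal T$ has at least $s=aq/2$ large buyers that use no other seller of
$\mathcal T$. Let $s$ of them form a cluster $k(p)$. Group the remaining large
buyers, and separately the small buyers, into clusters of size $s$. This gives
$K=4q$ clusters, and we treat a uniformly random half of them.

Put $U_i=V_i+4a(b/s)\one_{k(p)}$ if $i$ is a small buyer of some $p\in\mathcal T$,
and $U_i=V_i$ otherwise. Since $b/s\le4$, each column of $U$ sums to at most $33s$.
By \eqref{eq:cols} and Lemma~\ref{lem:est},
$\E[(\widehat\tau_U-\tau_U)^2\mid\mathcal T]\lesssim1/q$.

We have $\langle U_i,V_i\rangle=1$ for all $i$. The product $\langle U_i,F_i\rangle$
is $1+O(1/q)$ for a large buyer, and $4a\one\{p\in\mathcal T\}+O(1/q)$ for a small
buyer of $p$. Let $\bar\gamma_p$ be the average of $\gamma_i$ over the small buyers
of $p$. Then
\[
\tau_U-\tau=\frac1{|\mathcal T|}\sum_{p\in\mathcal T}\bar\gamma_p
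-\frac1{aq}\sum_p\bar\gamma_p+O(1/q).
\]
The main term is the error of a sample mean, so its second moment is at most
$1/|\mathcal T|$. The risk is therefore $O(1/q)=O(\ell N^{-1/3})$. \qed

\subsection{Proof of Lemma~\ref{lem:K} (a prescribed number of clusters)}

Let $M$ divide $N$. Take $M$ sellers, each joined with weight $1$ to its own $N/M$
buyers. If each seller's buyers follow one independent fair coin, then $e_i=Z_i$,
and $\frac2N\sum_iZ_iY_i$ has error at most $4/M$. Thus $R^*\le4/M$. With $M=N$,
Lemma~\ref{lem:basic} gives $R_K\gtrsim(N/K)R^*$.

Now let $M$ be the power of two in $(\sqrt K/2,\sqrt K]$. Under any balanced design
the dose vector is $y=\sum_k\xi_kf_k$, for deterministic vectors with
$\|f_k\|\le\|f_k\|_1=M/K$. Hence $\E\|y-\E y\|^2\le2M^2/K\le2$.
Lemma~\ref{lem:hide} gives $R_K\ge c_0\gtrsim\sqrt K\,R^*$. One of these two graphs
proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

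The proof has three parts. We first show that if $R^*$ is small, then most rows of
the exposure matrix that matter have a large weighted norm. We next turn a block of
such rows into a few disjoint sets of units. We finally pack these sets into one
balanced partition.

Put $\Lambda=\ell^4(N/K+\sqrt K)$. The choice $U=0$ has error at most
$16\lesssim NR^*$, by Lemma~\ref{lem:basic}. We may therefore assume that $N$
exceeds a large absolute constant and that $\Lambda\le N$. Then
\begin{equation}\label{eq:Lambda}
K\ge\ell^4,\qquad \Lambda\ge\ell^4s,\qquad \Lambda^2\ge K,\qquad
\Lambda^3\ge\ell^{12}N .
\end{equation}
Terms written $o(1)$ tend to zero as $N\to\infty$, uniformly in everything else.
Besides scalar Chernoff bounds, we use three standard facts.
\begin{itemize}
\item \emph{Matrix Bernstein}~\cite[Theorem 1.6]{Tropp}. Let $\Xi_h$ be independent
centered $d_1\times d_2$ matrices with $\|\Xi_h\|\le\sigma$,
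$\|\sum\E\,\Xi_h\Xi_h^T\|\le\sigma^2$ and $\|\sum\E\,\Xi_h^T\Xi_h\|\le\sigma^2$.
Then $\P(\|\sum\Xi_h\|\ge u\sigma)\le(d_1+d_2)e^{-u^2/(2+2u/3)}$. In particular, if
$d_1,d_2\le N$, then $\|\sum\Xi_h\|\le3\ell\sigma$ with probability $1-o(1)$.
\item \emph{Bonami's lemma}~\cite[Chapter 9]{OD}. A polynomial $X$ of degree at most
two in independent uniform signs has $\E X^4\le81(\E X^2)^2$.
\item \emph{Paley--Zygmund}. $\P(X^2\ge\E X^2/4)\ge\frac9{16}(\E X^2)^2/\E X^4$.
\end{itemize}

\subsection{What a small minimax risk implies}

Let $\rho_i=1-C_{ii}$. When $\rho_i>0$, let $A_{ij}=C_{ij}\one\{j\ne i\}/\rho_i$, so
that $A_i$ is a probability vector. For positive weights $\mu_1,\dots,\mu_N$, define
\[
G_i=\sum_j\frac{A_{ij}^2}{\mu_j},\qquad q_{ij}=\frac{A_{ij}^2}{\mu_jG_i}.
\]
Each row $q_i$ is again a probability vector.

\begin{lemma}\label{lem:info}
Let $\sum_j\mu_j\le3$ and $\theta>0$. If every unit of a set $S$ has
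$\rho_i\ge\theta$ and $G_i\le1/(6\ell\theta^2)$, then
$R^*\ge\theta^2|S|^2/(8N^2)$.
\end{lemma}

\begin{proof}
Take any design. For $i\in S$, let
$\alpha_i=\sqrt3\,\theta\sum_jA_{ij}\psi_j/\sqrt{\mu_j}$ under both priors. Its
variance is at most $1/(2\ell)$, so all $|\alpha_i|\le1$ with probability at least
$1-2Ne^{-\ell}=7/8$. Under $\Pi_1$, also let $\gamma_i=\theta/\rho_i$ and
$\beta_i=-C_{ii}\gamma_i$ for $i\in S$. Then
$Y_i=\alpha_i+\theta\langle A_i,\Z\rangle$ and $\tau=2\theta|S|/N$. These are the
outcomes of $\Pi_0$ after shifting $\psi$ by $(Z_j\sqrt{\mu_j/3})_j$, a vector of
norm at most $1$. Apply \eqref{eq:shift} and Lemma~\ref{lem:lecam}.
\end{proof}

\begin{lemma}[Choice of weights]\label{lem:mu}
For every set $S$ of $n\ge1$ units with $\rho_i>0$, there are weights with
\[
\sum_j\mu_j\le3,\qquad \mu_j\ge\frac1N,\qquad \sum_{i\in S}A_{ij}\le n\mu_j,\qquad
\sum_{i\in S}q_{ij}\le n\mu_j .
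\]
\end{lemma}

\begin{proof}
Let $\mu^0_j=\frac1N+\frac1n\sum_{i\in S}A_{ij}$, and minimize
$\sum_j\mu_j+\frac1n\sum_{i\in S}\log G_i$ over $\mu\ge\mu^0$. A minimizer exists
because $G_i\ge1/\sum_j\mu_j$ by Cauchy--Schwarz. At the minimizer, the partial
derivative $1-\sum_{i\in S}q_{ij}/(n\mu_j)$ is nonnegative, and it vanishes if
$\mu_j>\mu_j^0$. This gives the last inequality. It also gives
$\mu_j\le\mu_j^0+\frac1n\sum_{i\in S}q_{ij}$, and the right side sums to $3$.
\end{proof}

\subsection{Disjoint sets for one block}

\begin{lemma}\label{lem:block}
Let $\Lambda\le g\le m\le N$, and let $I,J\subseteq[N]$ with $1\le|I|\le n\le N$.
Let $P$ be a nonnegative $I\times J$ matrix with row sums at most $1$, column sums
at most $2n/m$, and $\|P_i\|^2\ge g/m$ for all $i\in I$. Then there are a number
$\omega\ge1$, at most $4K/\ell^4$ disjoint sets $X_h\subseteq J$ of size at most
$\omega s$, a set $I'\subseteq I$ with $|I'|\ge|I|/1000$, and a matrix $B$ with rows
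indexed by $I'$, such that
\[
\sum_hB_{ih}P_i(X_h)=1\quad(i\in I'),\qquad
\omega\|B\|^2\lesssim\ell^6\,n\Lambda/g .
\]
\end{lemma}

\begin{proof}
Put $v=g/m$. We may scale the rows down so that $\|P_i\|^2=v$. Indeed, scaling the
rows of the resulting $B$ by the same factors solves the original problem and does
not increase $\|B\|$. Pad $P$ with zero rows until it has $n$ rows. Let
\[
k=\lceil m/\Lambda\rceil,\qquad k'=\lceil K/\ell^4\rceil,\qquad \lambda=nv/k .
\]
Then $m/\Lambda\le k\le2m/\Lambda$, and $k\le k'\le2K/\ell^4$ by \eqref{eq:Lambda}.

Write $P=P^++P^-$, where $P^+$ keeps the entries larger than $1/\Lambda$. A column
has at most $2n\Lambda/m$ such entries, so Cauchy--Schwarz in each row gives
$\|P^+\|^2\le2vn\Lambda/m\le4\lambda$. Let $L$ be the orthogonal projection onto the
span of the eigenvectors of $P^-(P^-)^T$ with eigenvalue above $\lambda$. Since
$L\preceq P^-(P^-)^T/\lambda$, the diagonal entries of $L$ are at most
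$v/\lambda=k/n$. As $L\succeq0$, all its entries are at most $k/n$ in absolute
value. The residual $\Gamma=P-LP^-=P^++(\mathrm{Id}-L)P^-$ satisfies
\[
\|\Gamma\|\le3\sqrt\lambda,\qquad \|\Gamma\|_F^2\le4nv .
\]
For each $i\in I$ we have
$\langle P_i,\Gamma_i\rangle+\langle P_i,(LP^-)_i\rangle=v$. So one of the following
two cases holds.

\textbf{Case 1: at least half of $I$ has $\langle P_i,\Gamma_i\rangle\ge v/2$.}
Give each $j\in J$ a uniform label $h(j)\in[k']$ and a uniform sign $\sigma_j$, all
independent. Let $X_{h,\pm}$ be the set of units with label $h$ and sign $\pm$.
These $2k'$ sets have expected size at most $\ell^4s/2$. With probability $1-o(1)$
they all have size at most $\omega s$, where $\omega=\ell^4$.

Let $\widetilde B_{ih}=\sum_{j:h(j)=h}\sigma_j\Gamma_{ij}$. This matrix is a sum
over $j$ of independent centered matrices of norm at most $\|\Gamma\|$. Its two
variance parameters are $\|\Gamma\|^2$ and $\|\Gamma\|_F^2/k'\le4\lambda$. By matrix
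Bernstein, $\|\widetilde B\|\le9\ell\sqrt\lambda$ with probability $1-o(1)$.

For a row $i$ as in the case heading, let
\[
t_i=\sum_h\widetilde B_{ih}\big(P_i(X_{h,+})-P_i(X_{h,-})\big)
=\sum_{j,j':\,h(j)=h(j')}\Gamma_{ij}P_{ij'}\sigma_j\sigma_{j'} .
\]
Given the labels, this is a polynomial of degree at most two in the signs, with mean
$\langle P_i,\Gamma_i\rangle\ge v/2$. By Bonami's lemma and Paley--Zygmund,
$|t_i|\ge v/4$ with probability at least $1/144$. By averaging over the rows, some
realization satisfies the size and norm bounds and has $|t_i|\ge v/4$ on a set $I'$
of at least $|I|/1000$ rows. Put $B_{i,(h,\pm)}=\pm\widetilde B_{ih}/t_i$ for
$i\in I'$. Then
\[
\omega\|B\|^2\lesssim\ell^6\lambda/v^2=\ell^6n/(kv)\le\ell^6n\Lambda/g .
\]

\textbf{Case 2: at least half of $I$ has $\langle P_i,(LP^-)_i\rangle\ge v/2$.}
Sample $o_1,\dots,o_k$ independently and uniformly from the $n$ rows, and put
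$p_{hj}=\Lambda P^-_{o_hj}\in[0,1]$. For each $j$, the sum $\sum_hp_{hj}$ has mean
at most $2k\Lambda/m\le4$, so it exceeds $2\ell$ with probability at most
$e^{4(e-1)-2\ell}$. With probability $1-o(1)$, no such sum exceeds $2\ell$. On that
event, let each $j\in J$ independently join at most one set, choosing $X_h$ with
probability $p_{hj}/(2\ell)$. Each set has expected size at most $\Lambda/(2\ell)$.
With probability $1-o(1)$ they all have size at most $\omega s$, where
$\omega=\Lambda/s$.

Let $\widetilde B_{ih}=(n/k)L_{io_h}\in[-1,1]$. Viewing the rows $L_o$ as column
vectors,
\[
\frac kn\widetilde B\widetilde B^T=\sum_h\frac nkL_{o_h}L_{o_h}^T .
\]
The summands are independent, positive semidefinite and of norm at most $1$, because
$\|L_o\|^2=L_{oo}\le k/n$. Their means add up to $L$. Matrix Bernstein applies to
the centered summands with $\sigma=1$, and gives
$\|\widetilde B\|^2\lesssim\ell n/k$ with probability $1-o(1)$.

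For a row $i$ as in the case heading, let
\[
T_i=\frac1v\sum_h\widetilde B_{ih}\langle P_i,P^-_{o_h}\rangle,\qquad
t_i=\sum_h\widetilde B_{ih}P_i(X_h).
\]
The variable $T_i$ is a sum of independent terms in $[-1,1]$, and
$\E T_i=\langle P_i,(LP^-)_i\rangle/v\ge1/2$. Its fourth central moment is at most
$3(\mathrm{Var}\,T_i)^2+4\,\mathrm{Var}\,T_i$. Since $\E T_i^2\ge1/4$, it follows
that $\E T_i^4\le160(\E T_i^2)^2$. By Paley--Zygmund, $|T_i|\ge1/4$ with probability
at least $1/300$.

Given the sampled rows, $t_i$ is a sum over $j$ of independent terms of absolute
value at most $P_{ij}$. Its conditional mean is $\Lambda vT_i/(2\ell)$, and its
conditional variance is at most $v$. By \eqref{eq:Lambda},
$\Lambda^2v\ge\Lambda^3/N\ge\ell^{12}$. Chebyshev's inequality therefore shows that
$t_i$ is within $\Lambda v/(16\ell)$ of its conditional mean with probability
$1-o(1)$. So with probability at least $1/300-o(1)$, the size and norm bounds hold
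and $|t_i|\ge\Lambda v/(16\ell)$. By averaging, some realization has these
properties on a set $I'$ of at least $|I|/1000$ rows. Put
$B_{ih}=\widetilde B_{ih}/t_i$ for $i\in I'$. Then
\[
\omega\|B\|^2\lesssim\frac\Lambda s\cdot\frac{\ell n\Lambda}m\cdot
\frac{\ell^2}{\Lambda^2v^2}
=\frac{\ell^3nm}{sg^2}\le\frac{\ell^3nK}{g^2}\le\frac{\ell^3n\Lambda}g ,
\]
where the last step uses $K\le\Lambda^2$ and $g\ge\Lambda$.
\end{proof}

\subsection{Assembling a balanced partition}

Let $\varepsilon=6\sqrt{R^*}$.

\textbf{Step 1: sorting the units.}
We work in stages, starting from $S=\{i:\rho_i>0\}$ and stopping if $S$ is empty. At
a stage with $|S|=n$, put
\begin{equation}\label{eq:stage}
\theta=\frac{\varepsilon N}n,\qquad G=\frac1{6\ell\theta^2},\qquad
g=\frac G{\ell^5},\qquad\text{so that}\qquad
\frac n{\sqrt g}=\sqrt6\,\ell^3\varepsilon N .
\end{equation}
If $g<\Lambda$, declare all of $S$ \emph{ignored} and stop. In that event
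$n\lesssim\ell^3\varepsilon N\sqrt\Lambda$. Otherwise, take weights $\mu$ for $S$
from Lemma~\ref{lem:mu}. Units of $S$ with $\rho_i<\theta$ are \emph{ignored}, and
their $\rho_i$ sum to at most $\varepsilon N$. Units with $\rho_i\ge\theta$ and
$G_i>G$ are \emph{served} at this stage. The rest form the next set $S$. By
Lemma~\ref{lem:info}, there are at most $\sqrt{8R^*}N/\theta<n/2$ of them. Hence
there are at most $2\ell$ stages, and
\begin{equation}\label{eq:ignored}
\sum_{i\text{ ignored}}\rho_i\lesssim\ell^3\varepsilon N\sqrt\Lambda .
\end{equation}

For a served unit, the symbols $n,g,G,\mu,q$ refer to its stage. Call it
\emph{concentrated} if $q_{ij}\ge\ell^{-6}$ for some $j$, and fix one such $j=f(i)$.
Otherwise call it \emph{diffuse}. We have $f(i)\ne i$ because $A_{ii}=0$. In the
graph on $[N]$ with edges $\{i,f(i)\}$, no subgraph has more edges than vertices.
This graph therefore has a proper coloring with three colors, and we fix one.

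\textbf{Step 2: sets for the diffuse units.}
At each stage, the classes $J_m=\{j:1/m\le\mu_j<2/m\}$ for $m=N,N/2,N/4,\dots$
partition $[N]$, and at most $2\ell$ of them are nonempty. Assign to each diffuse
unit a value $m$ with $q_i(J_m)\ge1/(2\ell)$. A \emph{block} consists of the diffuse
units with the same stage and the same $m$. There are at most $4\ell^2$ blocks.

Give each block two lists of $\lceil1000\ell\rceil$ \emph{pools}. Let
$\nu\lesssim\ell^3$ be the total number of pools. (If there are no blocks, this step
is empty.) Each unit of $[N]$ independently joins at most one pool, choosing each
with probability $1/(8\nu)$. Consider a diffuse unit $i$ and a pool $O$ of its
block. The quantity $q_i(J_m\cap O)$ is a sum of independent terms in
$[0,\ell^{-6}]$, with mean at least $1/(16\nu\ell)\gtrsim\ell^{-4}$. It falls below
$\ell^{-5}$ with probability $e^{-\Omega(\ell^2)}$. We can thus fix pools that hold
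at most $N/4$ units in total and satisfy $q_i(J_m\cap O)\ge\ell^{-5}$ for all such
$i$ and $O$. Then
\[
\sum_{j\in J_m\cap O}A_{ij}^2=G_i\sum_{j\in J_m\cap O}q_{ij}\mu_j\ge\frac gm .
\]
The left side is at most $1$, so $\Lambda\le g\le m\le N$. Lemma~\ref{lem:mu} gives
$\sum_{i\in S}A_{ij}\le2n/m$ for $j\in J_m$. Lemma~\ref{lem:block} therefore applies
to the submatrix of $A$ with any nonempty set of rows from the block and with
columns $J_m\cap O$.

Go through the pools of the first list in order. For each pool, apply
Lemma~\ref{lem:block} to the units of the block that have not yet appeared in a set
$I'$. Since $N(1-1/1000)^{1000\ell}<1$, every unit of the block receives a row of
some matrix $B$. Repeat this with the second list. Each diffuse unit $i$ now has two
rows, which come from different pools. Keep one whose pool does not contain $i$, and
delete the other.

\textbf{Step 3: the partition.}
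Split each set $X_h$ by color, and cut the parts into \emph{seeds} of size at most
$s$. The set $X_h$ yields at most $3+|X_h|/s\le4\omega$ seeds. In total there are at
most $12\nu K/\ell^4+K/4\le K$ seeds, and we put them in distinct clusters. At least
$3N/4$ units remain. Place them in the remaining positions by a uniformly random
bijection, so that every cluster has size $s$. Each of them lands in any given
cluster with probability at most $2/K$, even given the position of one other unit.

\textbf{Step 4: correction weights.}
For a diffuse unit $i$, let $U^{\rm d}_{ik}=B_{ih}$ if cluster $k$ contains a seed
cut from the set $X_h$ of the pool kept for $i$. All other entries of $U^{\rm d}$
are zero. This matrix does not depend on the random bijection. Repeating each column
of $B$ at most $4\omega$ times multiplies $\|B\|^2$ by at most $4\omega$. By
Lemma~\ref{lem:block} and \eqref{eq:stage}, each pool contributes
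$O(\ell^3n\sqrt{\Lambda/g})=O(\ell^6\varepsilon N\sqrt\Lambda)$ to $\dn{U^{\rm d}}$.

For a concentrated unit $i$, let $k=c(f(i))$. Put
$U^{\rm c}_i=\one_k/A_i(\cC_k)$ if $k\ne c(i)$. All other rows of $U^{\rm c}$ are
zero. Consider the rows from one stage. By Lemma~\ref{lem:mu}, at most
$\ell^6n\mu_j$ of these units have $f(i)=j$, and each of them has
$A_{ij}^2\ge\ell^{-6}\mu_jG$. Summing over the $s$ members $j$ of a cluster, each
column has squared norm at most $\ell^{12}sn/G\le\ell^3n\Lambda/g$. The columns have
disjoint supports, so the squared operator norm obeys the same bound. Each stage
thus contributes $O(\ell^5\varepsilon N\sqrt\Lambda)$ to $\dn{U^{\rm c}}$.

Let $U'=U^{\rm d}+U^{\rm c}$. Adding over pools and stages, for every bijection,
\begin{equation}\label{eq:norm}
\dn{U'}\le\dn{U^{\rm d}}+\dn{U^{\rm c}}\lesssim\ell^9\varepsilon N\sqrt\Lambda .
\end{equation}

\textbf{Step 5: the remaining bias.}
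Put $\delta_i=0$ if $\rho_i=0$, and otherwise
\[
\delta_i=2|U'_{i,c(i)}|+\rho_i\Big|1-\sum_kU'_{ik}A_i(\cC_k)\Big| .
\]
We bound the expectation of $\delta_i$ over the bijection.
\begin{itemize}
\item If $i$ is ignored, then $\delta_i=\rho_i$.
\item If $i$ is concentrated, then $\delta_i\le\one\{c(i)=c(f(i))\}$. The units $i$
and $f(i)$ have different colors, so they do not share a seed. Hence
$\E\delta_i\le2/K$.
\item Let $i$ be diffuse. The units in seeds contribute exactly $1$ to
$\sum_kU'_{ik}A_i(\cC_k)$. The other units contribute at most
$\frac2K\sum_k|U^{\rm d}_{ik}|$ in expected absolute value. If $i$ lies in a seed,
that seed is not from the pool kept for $i$, so $U'_{i,c(i)}=0$. Otherwise
$\E|U'_{i,c(i)}|\le\frac2K\sum_k|U^{\rm d}_{ik}|$. Hence
$\E\delta_i\le\frac6K\sum_k|U^{\rm d}_{ik}|$. By \eqref{eq:cols}, these bounds sum
to at most $6\dn{U^{\rm d}}$.
\end{itemize}
By \eqref{eq:ignored} and \eqref{eq:norm}, we can fix a bijection with
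$\sum_i\delta_i\lesssim N/K+\ell^9\varepsilon N\sqrt\Lambda$. The partition is now
deterministic and depends only on the graph and $K$.

\textbf{Step 6: the estimator.}
Let $r_i=1-F_{i,c(i)}\in[0,\rho_i]$, which is the contribution of unit $i$ to
$\cH(\cC)$. Put $U_i=V_i+(r_i/\rho_i)U'_i$, with $U_i=V_i$ if $\rho_i=0$. When
$\rho_i=0$ we have $\langle U_i,V_i\rangle=\langle U_i,F_i\rangle=1$. Otherwise
$F_{ik}=C_{ii}V_{ik}+\rho_iA_i(\cC_k)$, and so
\[
\langle U_i,V_i\rangle-1=\frac{r_i}{\rho_i}U'_{i,c(i)},\qquad
\langle U_i,F_i\rangle-1=\frac{r_i}{\rho_i}C_{ii}U'_{i,c(i)}
+r_i\Big(\sum_kU'_{ik}A_i(\cC_k)-1\Big).
\]
It follows that $|\tau_U-\tau|\le\frac2N\sum_i\delta_i$. Moreover
$\dn U\le N/\sqrt K+\dn{U'}$. By Lemma~\ref{lem:est} and \eqref{eq:norm}, for all
coefficients in $[-1,1]$,
\[
\E(\widehat\tau_U-\tau)^2\lesssim\frac1K+\ell^{18}\Lambda\varepsilon^2
\lesssim\ell^{22}\Big(\frac NK+\sqrt K\Big)R^* ,
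\]
where the last step uses $R^*\gtrsim1/N$ from Lemma~\ref{lem:basic}. \qed

\end{document}
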